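\documentclass{article}

\usepackage[ruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Vote}{\mathrm{Vote}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Perfect Consistency With Constant Robustness for Obnoxious Facility Location}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit obnoxious facility location with predictions. The known deterministic strategyproof mechanisms, due to Istrate and Bonchi\c{s}, attain consistency $\beta$ with robustness $1+4/(\beta-1)$, which is unbounded as $\beta\to1$. We give deterministic group strategyproof mechanisms that are $1$-consistent and $(5+4\sqrt2)$-robust on hypercubes of every dimension and on all trees. On these spaces we attain robustness $1+4/(\max\{\beta,\sqrt2\}-1)$ for every $\beta\in[1,3]$, and we prove that on a segment no deterministic strategyproof mechanism does better. On circles, and on hypercubes of dimension at least two, we give strategyproof mechanisms that beat the earlier tradeoff for every $\beta\in(1,3)$.
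\end{abstract}

\section{Introduction}

An \emph{algorithm with predictions} \cite{lv,purohit} receives, along with its input, a piece of advice that may be wrong. It is judged by its \emph{consistency}, the guarantee it offers when the advice is correct, and by its \emph{robustness}, the guarantee it offers regardless of the advice. Agrawal et al.\ \cite{agrawal} and Xu and Lu \cite{xulu} brought this point of view to mechanism design, where advice can make up for information that selfish agents will not reveal.

Istrate and Bonchi\c{s} \cite{ib} applied it to \emph{obnoxious facility location}, in which every agent wants the facility to be far away. For $\lambda\in[0,1)$ they obtained consistency and robustness
\begin{equation}\label{eq:old}
\beta(\lambda)=\frac{3-\lambda}{1+\lambda},\qquad \gamma(\lambda)=\frac{3+\lambda}{1-\lambda}=1+\frac{4}{\beta(\lambda)-1}
\end{equation}
on segments, squares, circles and trees.\footnote{Theorems 2 and 3 of \cite{ib} print the robustness as $\frac{3+\lambda}{1+\lambda}$. The bound derived in their proofs is $\gamma(\lambda)$.} Their mechanism for squares is not group strategyproof, and their result for trees requires the prediction to be an endpoint of a diameter. They proved that (\ref{eq:old}) is optimal on a segment \emph{among mechanisms that always output an endpoint}. To our knowledge these bounds have not been improved.

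One of the endpoints of a segment is always an optimal location, so the restriction to endpoints may look harmless. We show that it costs an unbounded factor. A mechanism that falls back on an interior point can be exactly optimal whenever the prediction is correct, and within a constant factor of the optimum otherwise.

\subsection{Contributions and Outline}

We give group strategyproof, $1$-consistent, $(5+4\sqrt2)$-robust mechanisms for hypercubes of \textbf{every} dimension (Algorithm~\ref{alg:cube}, Theorem~\ref{thm:cube}) and for trees with \textbf{arbitrary} predictions (Algorithm~\ref{alg:tree}, Theorem~\ref{thm:tree}). The same theorems extend the whole curve (\ref{eq:old}) to these settings. This removes the two limitations mentioned above, both of which were raised as open problems in \cite{ib}. A matching lower bound (Theorem~\ref{thm:lb}) determines the exact deterministic tradeoff on a segment. If strategyproofness suffices, then no point of (\ref{eq:old}) with $\lambda>0$ is optimal in dimension at least two (Theorem~\ref{thm:stagger}) or on a circle (Theorem~\ref{thm:circle}). We do not determine the exact tradeoff in these last two settings.

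Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:idea} explains the ideas shared by the upper bounds, and Sections~\ref{sec:cube}--\ref{sec:more} contain the proofs. Related work and open problems are discussed in Sections~\ref{sec:related} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

There are $n$ agents, with private locations $x_1,\dots,x_n$ in a metric space $(X,d)$. The space will be a Euclidean hypercube, a finite tree, or a circle. Trees and circles carry the path metric, and all points of their edges belong to $X$. The path between points $a,b$ of a tree is denoted by $[a,b]$.

An agent at $x$ has utility $d(x,y)$ when the facility is placed at $y\in X$. We write $\E$ for the average over the agents' locations $x$, and put
\[
W(y)=\E[d(x,y)]=\frac1n\sum_{i=1}^n d(x_i,y),\qquad \OPT=\max_{y\in X}W(y).
\]
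Only ratios of such quantities matter, so we rescale distances freely.

A \emph{mechanism with predictions} maps a profile of reported locations and a prediction $P\in X$ to a point $z\in X$. All mechanisms in this paper are deterministic. A mechanism is \emph{strategyproof} if, for every fixed $P$, no agent can strictly increase its utility by misreporting. It is \emph{group strategyproof} if no coalition can misreport so that all its members strictly gain.

\begin{definition}
A mechanism is \emph{$\gamma$-robust} if its output $z$ satisfies $\OPT\le\gamma W(z)$ for all profiles and predictions. It is \emph{$\beta$-consistent} if $\OPT\le\beta W(z)$ whenever the prediction is \emph{correct}, that is, $W(P)=\OPT$.
\end{definition}

On a hypercube we may assume that $P$ is a vertex. Indeed, $W$ is convex, so if $P$ is correct then $W$ is constant on the smallest face containing $P$, and $P$ can be replaced by any vertex of that face.

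Our building block is a vote with a quota. Given an ordered pair $(u,v)$ of distinct points, an agent at $x$ \emph{supports} $u$ if $d(x,u)\ge d(x,v)$. The rule $\Vote(u,v;\pi)$ outputs $u$ if at least $\pi n$ agents support $u$, and outputs $v$ otherwise.

\section{Results}\label{sec:results}

Our mechanisms have a parameter $\lambda\in[0,1]$, which measures trust in the prediction. For $\lambda<1$ we always write $q=(1-\lambda)/2\in(0,1/2]$, so that
\[
\beta(\lambda)=\frac{1+q}{1-q},\qquad\gamma(\lambda)=\frac2q-1 .
\]
We also fix the constants
\[
s=1-\frac1{\sqrt2}\approx0.293,\qquad \kappa=\sqrt2-1,\qquad\gamma^*=5+4\sqrt2\approx10.657 .
\]
They satisfy $s(1-s)=\frac12-s$ and $\gamma^*+1=1/s^2$. By concavity,
\begin{equation}\label{eq:chord}
\sqrt{1+\xi}\ge1+\kappa\xi\qquad\text{for }0\le\xi\le1.
\end{equation}

We begin with the hypercube $[0,1]^k$.

\begin{algorithm}[ht]
\KwIn{a profile in $[0,1]^k$, a predicted vertex $P$, and $\lambda\in[0,1]$.}
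If $\lambda<1$: let $Q$ be the vertex opposite to $P$ and return $\Vote(P,Q;q)$.\\
If $\lambda=1$, $k=1$: let $v$ be at distance $2s$ from $P$ and return $\Vote(P,v;s)$.\\
If $\lambda=1$, $k\ge2$: let $O$ be the center and return $\Vote(P,O;0.345)$.
\caption{Quota voting on a hypercube.}\label{alg:cube}
\end{algorithm}

\begin{theorem}\label{thm:cube}
For every $k\ge1$, Algorithm~\ref{alg:cube} is group strategyproof. Moreover:
\begin{enumerate}
\item[(a)] for $\lambda<1$ it is $\beta(\lambda)$-consistent and $\gamma(\lambda)$-robust;
\item[(b)] for $\lambda=1$ it is $1$-consistent and $\gamma^*$-robust, and if $k\ge2$ it is even $10.6$-robust.
\end{enumerate}
\end{theorem}

The same guarantees hold on trees, provided the candidates and the quota are adapted to the position of $P$. We denote by $(x|y)$ the length of the common part of the paths $[P,x]$ and $[P,y]$.

\begin{algorithm}[ht]
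\KwIn{a profile in a tree $T$, any prediction $P\in T$, and $\lambda\in[0,1]$.}
Let $a$ be a point farthest from $P$, and $b$ a point farthest from $a$.\\
If $\lambda<1$: let $\ell=d(P,a)/d(a,b)$.\\
\hspace{5mm}If $\ell\le2q$ return $\Vote(b,a;q)$, else return $\Vote(P,a;q/\ell)$.\\
If $\lambda=1$: rescale so that $d(P,a)=1$.\\
\hspace{5mm}Let $v\in[P,a]$ be at distance $2s$ from $P$.\\
\hspace{5mm}For $y\in T$ let $h_y=d(P,y)$ and $\delta_y=\max\{0,\,s-(y|a)\}$.\\
\hspace{5mm}Let $\pi=\max_{y\in T}\,s h_y/(1-2s\delta_y)$ and return $\Vote(P,v;\pi)$.
\caption{Quota voting on a tree. The points $a,b$ are chosen independently of the reports.}\label{alg:tree}
\end{algorithm}

\begin{theorem}\label{thm:tree}
On every tree, Algorithm~\ref{alg:tree} is group strategyproof. Moreover:
\begin{enumerate}
\item[(a)] for $\lambda<1$ it is $\beta(\lambda)$-consistent and $\gamma(\lambda)$-robust;
\item[(b)] for $\lambda=1$ it is $1$-consistent and $\gamma^*$-robust.
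\end{enumerate}
\end{theorem}

The curve (\ref{eq:old}) reaches robustness $\gamma^*$ at consistency $\sqrt2$. So on hypercubes and trees, every consistency $\beta\in[1,3]$ can be combined with robustness
\[
\Gamma(\beta)=\begin{cases}5+4\sqrt2,&1\le\beta\le\sqrt2,\\[1mm] 1+\dfrac4{\beta-1},&\sqrt2\le\beta\le3.\end{cases}
\]
On a segment, which is both a hypercube and a tree, this cannot be improved. The next theorem assumes neither anonymity nor anything about the possible outputs.

\begin{theorem}\label{thm:lb}
Let $\beta\in[1,3]$. If a deterministic strategyproof mechanism for $n$ agents on a segment is $\beta$-consistent and $\gamma$-robust, then
\[
\frac1{\gamma+1}\le\frac1{\Gamma(\beta)+1}+\frac1n .
\]
In particular, if the guarantees hold for all $n$, then $\gamma\ge\Gamma(\beta)$.
\end{theorem}

\begin{remark}
Robustness below $3$ is impossible on a segment whatever the consistency \cite[Theorem 5]{fs}, so $\Gamma$ describes the entire tradeoff. There is no conflict with \cite[Theorem 4]{ib}, because for $\lambda=1$ our mechanism may output an interior point. That theorem shows, in fact, that it has to.
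\end{remark}

\subsection{Mechanisms with more than two outputs}

Further gains are possible if we ask only for strategyproofness. On hypercubes they come from modifying the coordinatewise voting of \cite{ib} so that different coordinates use \textbf{different} quotas.

\begin{algorithm}[ht]
\KwIn{a profile in $[0,1]^k$, a predicted vertex $P$, quotas $q_1,\dots,q_k$.}
For each $j$, let $z_j$ be the result of $\Vote(P_j,1-P_j;q_j)$ on the $j$-th coordinates of the reports.\\
Return $(z_1,\dots,z_k)$.
\caption{Coordinatewise quota voting.}\label{alg:coord}
\end{algorithm}

\begin{theorem}\label{thm:stagger}
Let $k\ge2$, $\lambda\in(0,1)$ and $\eta=\min\{q^2/4,\,1/2-q\}$. Algorithm~\ref{alg:coord} with quotas $(q+\eta,q-\eta,q,\dots,q)$ is strategyproof, $\beta'$-consistent and $\gamma'$-robust, for some $\beta'<\beta(\lambda)$ and $\gamma'<\gamma(\lambda)$ that depend only on $k$ and $\lambda$.
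\end{theorem}

Together with Theorem~\ref{thm:cube}(b), this shows that in each dimension $k\ge2$ the best robustness is strictly below $\Gamma(\beta)$ for every $\beta\in[1,3)$.

To use Algorithm~\ref{alg:coord} on a circle, scale the circle to length $4$ and identify it, preserving arc length, with the boundary of $[0,1]^2$, so that $P=(0,0)$.

\begin{theorem}\label{thm:circle}
Let $\lambda\in(0,1)$. On a circle, Algorithm~\ref{alg:coord} with quotas $(q,q)$ is strategyproof and $\gamma(\lambda)$-robust. It is $\beta'$-consistent for
\[
\beta'=\max\Big\{\frac2{1+\lambda},\frac{3-2\lambda}{1+2\lambda}\Big\}<\beta(\lambda).
\]
\end{theorem}

\section{Proof Idea for Theorems~\ref{thm:cube} and~\ref{thm:tree}}\label{sec:idea}

An optimal endpoint of a segment can lose almost unanimously to the other endpoint, since nearly all agents may sit just on its side of the midpoint. It cannot lose almost unanimously to a \emph{nearby} rival. Agents who prefer such a rival are close to $P$, and too many of them would prevent $P$ from being optimal. A correct prediction is therefore guaranteed a constant fraction of the votes. Using this fraction as the quota gives perfect consistency. Robustness is bounded because, whichever candidate wins, a constant fraction of the agents is at a constant distance from it.

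Incentives are handled by the following standard fact (see \cite{cyz,in}). In Algorithms~\ref{alg:cube} and~\ref{alg:tree} the candidates and the quota do not depend on the reports, so it proves group strategyproofness in both theorems.

\begin{lemma}\label{lem:gsp}
$\Vote(u,v;\pi)$ is group strategyproof.
\end{lemma}
\begin{proof}
If all members of a coalition strictly prefer $v$, none of them supports $u$, so their lies cannot lower the number of supporters. If all strictly prefer $u$, their lies cannot raise it.
\end{proof}

For parts (a) we use three observations. First, by the triangle inequality,
\begin{equation}\label{eq:loss}
W(u)-W(v)\le\pi\, d(u,v)\quad\text{whenever $\Vote(u,v;\pi)$ outputs $v$.}
\end{equation}
Second, $\OPT\le\gamma(\lambda)W(z)$ follows from the pair of inequalities
\begin{equation}\label{eq:pair}
W(z)\ge q,\qquad \OPT\le W(z)+2-2q.
\end{equation}
The third observation turns an additive loss into a consistency bound.

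\begin{lemma}\label{lem:cons}
Suppose that $P$ is correct, that $W(P)-W(z)\le2q$, and that $d(z,z')=2$ for some $z'\in X$. Then $\OPT\le\beta(\lambda)W(z)$.
\end{lemma}
\begin{proof}
We have $W(P)+W(z)\ge W(z')+W(z)\ge2$. Hence $W(P)-W(z)\le q(W(P)+W(z))$, which is the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:cube}}\label{sec:cube}

\subsection{Segments, $\lambda=1$}

Assume by symmetry that $P=0$. The supporters of $P$ are the agents with $x\ge s$. Let $p$ be their fraction. Note that $W(0)=\E[x]$ and $\OPT=\max\{W(0),1-W(0)\}$.

\medskip\noindent\textbf{Robustness:} If the output is $0$, then $W(0)\ge s^2$, and the ratio is at most $1/s^2-1=\gamma^*$. If the output is $v=2s$, then $W(v)\ge(1-s)s>1/5$, while $\OPT\le1$.

\medskip\noindent\textbf{Consistency:} If $P$ is correct, then $\frac12\le\E[x]\le p+(1-p)s$. So $p\ge(\frac12-s)/(1-s)=s$, and the output is $P$.

\subsection{All dimensions, $\lambda<1$}

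For the rest of this section we center the cube at $0$ and scale it so that its vertices have norm $1$.

\begin{lemma}\label{lem:ball}
Let $|z|=1$, $0<\sigma\le1$ and $0<\pi\le1/2$. If at least $\pi n$ agents satisfy $\ip xz\le1-\sigma$, then
\[
W(y)\le\Big(\frac2{\pi\sigma}-1\Big)W(z)\qquad\text{whenever }|y|\le1.
\]
\end{lemma}
\begin{proof}
Let $L=|y-z|\le2$. We first show that every $w\in\mathbb R^k$ with $\ip wz\le0$ satisfies
\begin{equation}\label{eq:three}
|w-y|+L\le3|w-z|.
\end{equation}
Since $|2w+z|\le\sqrt{1+4|w|^2}\le1+2|w|^2$, we have
\[
|w-y|^2+\tfrac12L^2=|w|^2+\tfrac32|y|^2+\tfrac12-\ip y{2w+z}\le3(1+|w|^2)\le3|w-z|^2 .
\]
By Cauchy--Schwarz, $(|w-y|+L)^2\le3(|w-y|^2+\frac12L^2)$, and (\ref{eq:three}) follows.

Consider an agent with $\ip xz\le1-\sigma$. Applying (\ref{eq:three}) to $w=z+(x-z)/\sigma$ gives
\[
|x-y|\le|x-w|+|w-y|\le(4/\sigma-1)|x-z|-L .
\]
Every other agent satisfies the same bound with $+L$ in place of $-L$, by the triangle inequality. Averaging, we obtain
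\[
W(y)\le(4/\sigma-1)W(z)+(1-2\pi)L .
\]
The agents of the first kind have $|x-z|\ge\sigma$, so $W(z)\ge\pi\sigma$ and $L\le2W(z)/(\pi\sigma)$. Substituting this bound proves the lemma.
\end{proof}

\noindent\textbf{Robustness:} Whichever $z\in\{P,-P\}$ is output, at least $qn$ agents have $\ip xz\le0$. Apply Lemma~\ref{lem:ball} with $\sigma=1$ and $\pi=q$.

\medskip\noindent\textbf{Consistency:} If the output is $-P$, then $W(P)-W(-P)\le2q$ by (\ref{eq:loss}), and Lemma~\ref{lem:cons} applies.

\subsection{Dimensions $k\ge2$, $\lambda=1$}

The supporters of $P$ against the center are the agents with $\ip xP\le1/2$.

\medskip\noindent\textbf{Robustness:} If the output is $P$, Lemma~\ref{lem:ball} with $\sigma=1/2$ bounds the ratio by $4/0.345-1<10.6$. Otherwise more than half of the agents have $|x|>1/2$. Then $W(0)\ge1/4$ and $\OPT\le W(0)+1\le5W(0)$.

\medskip\noindent\textbf{Consistency:} Assume that $P=(1,\dots,1)/\sqrt k$ is correct. We compare $P$ with a uniformly random vertex $V$ among those that minimize $|\ip VP|$. The minimum is $c=0$ for even $k$ and $c=1/k$ for odd $k$. Put
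\[
A=1-c^2,\qquad B=1-\frac A{k-1}.
\]
For a point $x$ of the cube let $t=\ip xP$, $\rho=|x-tP|$ and $D=|x-P|$. Then $t^2+\rho^2\le1$ and $D^2=(1-t)^2+\rho^2$.

The matrix $\E_V[VV^{\top}]$ is invariant under permutations of the coordinates and has trace $1$. So it acts as $c^2$ on $P$ and as $A/(k-1)$ on $P^\perp$. If $h\le 1$ denotes the distance from $x$ to the line $\mathbb RV$, it follows that $\E_V[h^2]=At^2+B\rho^2$. With $\alpha=\ip xV$, the triangle inequality in the plane and (\ref{eq:chord}) give
\[
|x-V|+|x+V|=|(1-\alpha,h)|+|(1+\alpha,h)|\ge2\sqrt{1+h^2}\ge2(1+\kappa h^2).
\]
Since $V$ and $-V$ have the same distribution,
\[
\E_V|x-V|-|x-P|\ \ge\ \psi(x):=1-D+\kappa(At^2+B\rho^2).
\]
As $P$ is correct, averaging over the agents yields $\E[\psi(x)]\le0$. We now bound $\psi$ from below in two ways.

\medskip\noindent\emph{Claim 1. Everywhere in the cube, $\psi\ge-N$, where $N=1-\kappa A$.}

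We use $1-D\ge-D^2/4$. If $k=2$, then $A=1$, $B=0$ and $\rho\le1-|t|\le1+t$. So $D^2\le2+2t^2$ and $\psi\ge\kappa t^2-(1+t^2)/2\ge\kappa-1$. If $k\ge3$, then $B\ge5/9$, so $\kappa B>1/5$. Using $\rho^2\le1-t^2$, we get
\[
\psi\ge\kappa At^2-\frac{(1-t)^2}4-\frac{1-t^2}{20}=\Big(\kappa A-\frac15\Big)t^2+\frac t2-\frac3{10}.
\]
Since $0<\kappa A-\frac15<\frac14$, the right-hand side is increasing on $[-1,1]$. Its value at $t=-1$ is $-N$.

\medskip\noindent\emph{Claim 2. Let $D_0=\min\{1,\sqrt k/2\}$. If $t>1/2$, then}
\[
\psi\ge M:=1-D_0+\kappa\Big(\frac{A-B}4+BD_0^2\Big).
\]

Indeed, $D^2\le2-2t<1$. The coordinates of $P-x$ are nonnegative, so also $D\le\|P-x\|_1=\sqrt k(1-t)<\sqrt k/2$. Thus $D\le D_0$. Next,
\[
At^2+B\rho^2=At^2-B(1-t)^2+BD^2\ge\frac{A-B}4+BD^2 .
\]
The claim follows because $-D+\kappa BD^2$ is decreasing on $[0,1]$.

\medskip
The constants are as follows.
\begin{center}
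\begin{tabular}{c|ccccc}
$k$&$A$&$B$&$D_0^2$&$M$&$N$\\\hline
$2$&$1$&$0$&$1/2$&$\ge0.396$&$\le0.586$\\
$3$&$8/9$&$5/9$&$3/4$&$\ge0.341$&$\le0.632$\\
$4$&$1$&$2/3$&$1$&$\ge0.310$&$\le0.586$\\
$\ge5$&$\ge24/25$&$\ge3/4$&$1$&$\ge0.332$&$\le0.603$
\end{tabular}
\end{center}
In the last row we used $M=\kappa(A+3B)/4$. In every row $M>0.528N$. If $p$ is the fraction of supporters of $P$, the two claims give $(1-p)M-pN\le\E[\psi(x)]\le0$. Hence
\[
p\ge\frac M{M+N}>\frac{0.528}{1.528}>0.345,
\]
and the output is $P$. \qed

\section{Proof of Theorem~\ref{thm:tree}}\label{sec:tree}

We repeatedly use the following property of trees: if $d(x,u)\ge d(x,v)$, then the path from $x$ to $u$ passes through the midpoint of $[u,v]$.

\subsection{The case $\lambda<1$}

It is well known that two successive farthest-point searches in a tree find a diameter. So $[a,b]$ is a diameter. Scale it to length $2$ and let $c$ be its midpoint. Every point $x$ satisfies $\max\{d(x,a),d(x,b)\}=d(x,c)+1$. Hence all points are within distance $1$ of $c$, and
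\begin{equation}\label{eq:center}
\OPT\le W(c)+1 .
\end{equation}
Taking $x=P$ shows that $c\in[P,a]$, that $d(P,a)=2\ell$, and that $d(P,c)=2\ell-1\in[0,1]$.

\medskip\noindent\textbf{Robustness:} We verify (\ref{eq:pair}) for the output $z$. Let $p$ be the fraction of agents who weakly prefer $z$ to the other candidate.

Suppose first that $\ell\le2q$, so that $z\in\{a,b\}$ and $p\ge q$. The agents counted by $p$ have $d(x,c)=d(x,z)-1$, and the others have $d(x,c)\le d(x,z)+1$. Thus $W(z)\ge q$ and
\begin{equation}\label{eq:Wc}
W(c)\le W(z)+1-2q .
\end{equation}
With (\ref{eq:center}), this gives (\ref{eq:pair}).

Suppose now that $\ell>2q$, and let $m$ be the midpoint of $[P,a]$. Then $c\in[P,m]$ and $d(c,m)=1-\ell$. We have $p\ell\ge q$ if $z=P$, and $p\ell\ge\ell-q>q$ if $z=a$. The agents counted by $p$ reach $z$ through $m$, so $W(z)\ge p\ell\ge q$. It remains to check (\ref{eq:Wc}).
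\begin{itemize}
\item If $z=P$, these agents have $d(x,c)=d(x,P)-(2\ell-1)$, and the others have $d(x,c)\le d(x,P)+(2\ell-1)$. Since $p\ge q$, we get $W(c)-W(P)\le(2\ell-1)(1-2q)\le1-2q$.
\item If $z=a$, these agents have $d(x,c)\le d(x,m)+1-\ell=d(x,a)+1-2\ell$, and the others have $d(x,c)\le d(x,a)+1$. So $W(c)-W(a)\le1-2p\ell\le1-2q$.
\end{itemize}

\noindent\textbf{Consistency:} Let $P$ be correct and $z\ne P$. Then $z$ is an endpoint of the diameter, so by Lemma~\ref{lem:cons} it suffices to show $W(P)-W(z)\le2q$. If $\ell>2q$, this is (\ref{eq:loss}). If $\ell\le2q$, then (\ref{eq:Wc}) gives
\[
W(P)\le W(c)+2\ell-1\le W(z)+2\ell-2q\le W(z)+2q .
\]

\subsection{The case $\lambda=1$}

Now $d(P,a)=1$, so $h_y\le1$ for all $y$. The supporters of $P$ are the agents with $(x|a)\ge s$. From $d(x,y)=d(x,P)+h_y-2(x|y)$ we get
\begin{equation}\label{eq:gromov}
W(y)-W(P)=h_y-2\E[(x|y)] .
\end{equation}
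We will also use the fact that the two smallest of the numbers $(x|y)$, $(x|a)$, $(y|a)$ are equal.

\medskip\noindent\textbf{Robustness:} Suppose the output is $P$. Then $W(P)\ge\pi s$. Fix $y$. Every supporter has $(x|y)\ge\min\{s,(y|a)\}=s-\delta_y$, and the definition of $\pi$ gives $h_y\le\pi(1/s-2\delta_y)$. By (\ref{eq:gromov}),
\[
W(y)-W(P)\le\pi\Big(\frac1s-2\delta_y\Big)-2\pi(s-\delta_y)=\Big(\frac1{s^2}-2\Big)\pi s\le(\gamma^*-1)W(P).
\]
Suppose the output is $v$. Since $\pi\le s/(1-2s^2)<0.36$, we have $W(v)\ge(1-\pi)s>0.18$. All points are within $1+2s<1.6$ of $v$, so $\OPT\le W(v)+1.6<10\,W(v)$.

\medskip\noindent\textbf{Consistency:} Let $P$ be correct, and let $p$ be the fraction of its supporters. By (\ref{eq:gromov}),
\begin{equation}\label{eq:correct}
\E[(x|y)]\ge h_y/2\qquad\text{for all }y\in T.
\end{equation}
Fix $y$ and write $h=h_y$, $\delta=\delta_y$. We must show that $p\ge sh/(1-2s\delta)$.

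Inequality (\ref{eq:correct}) for the point $a$ gives $\frac12\le p+(1-p)s$, that is, $p\ge s$. This settles the case $h\le1-2s\delta$. So assume $h>1-2s\delta$. Then $\delta>0$, and $r:=(y|a)$ equals $s-\delta$.

Let $\varphi$ be the fraction of agents with $(x|y)>r$. By (\ref{eq:correct}), $h/2\le(1-\varphi)r+\varphi h$. On the other hand, $sh>s-2s^2\delta\ge r$. Multiplying by $1-s$ gives $(\frac12-s)h\ge(1-s)r$, that is, $h/2\ge(1-s)r+sh$. Since $h>r$, we conclude that $\varphi\ge s$.

The agents counted by $\varphi$ have $(x|a)=r=s-\delta$. So (\ref{eq:correct}) for the point $a$ now gives the stronger bound $\frac12\le p+(1-p)s-s\delta$, that is, $p\ge s(1+\sqrt2\,\delta)$. Finally,
\[
(1+\sqrt2\,\delta)(1-2s\delta)=1+2\kappa\delta(1-\delta)\ge1\ge h .
\]
Hence $p\ge sh/(1-2s\delta)$. As $y$ was arbitrary, $p\ge\pi$ and the output is $P$. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{sec:lb}

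We use the following consequence of the characterization of Feigenbaum and Sethuraman \cite[Definition 2 and Theorem 4]{fs}; see also \cite{in,hd}.

\begin{quote}
For fixed $n$, a nonconstant deterministic strategyproof mechanism on $[0,1]$ has exactly two outputs $u<v$. Let $m=(u+v)/2$. On profiles with no agent at $m$, the output depends only on the set of agents to the right of $m$. It is $u$ if this set contains all agents, and $v$ if it is empty.
\end{quote}

Fix the prediction $P=0$. The resulting mechanism is not constant, since otherwise placing all agents at its output would violate robustness. Let $u,v,m$ be as above and $r=(v-u)/2$. There is a $j\in\{1,\dots,n\}$ such that the output is $u$ when exactly the agents $1,\dots,j$ are to the right of $m$, and $v$ when exactly the agents $1,\dots,j-1$ are. Put
\[
p=\frac jn,\qquad p'=\frac{j-1}n,\qquad g=\frac1{\gamma+1}\le\frac12,\qquad\omega=\frac{\beta-1}{\beta+1}.
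\]
Since $1/(\Gamma(\beta)+1)=\max\{s^2,\omega/2\}$, we must show that $g\le\max\{s^2,\omega/2\}+1/n$.

Place agents $1,\dots,j$ at $m+\varepsilon$ and the others at $u$. The output is $u$. As $\varepsilon\to0$ we have $W(u)\to pr$ and $W(1)\to1-u-pr$, so robustness gives $pr\ge g(1-u)$. Because $2r\le1-u$ and $r=m-u\le m(1-u)$, we obtain
\begin{equation}\label{eq:lbrob}
pr\ge g(1-u),\qquad p\ge2g,\qquad pm\ge g.
\end{equation}

For $\xi\in[v,1]$, let $\mathcal C(\xi)$ be the profile with agents $1,\dots,j-1$ at $\xi$ and the others at $m$. Its mean is $\mu(\xi)=p'\xi+(1-p')m$. Suppose that $\mu(\xi)>1/2$, and move the agents at $m$ to $m-\varepsilon$. For small $\varepsilon$ the point $0$ is the unique optimum, but the output is $v$. Letting $\varepsilon\to0$, consistency shows that on $\mathcal C(\xi)$
\begin{equation}\label{eq:lbcons}
W(y)-W(v)\le\omega\,(W(y)+W(v))\qquad\text{for all }y\in[0,1].
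\end{equation}

\medskip\noindent\textbf{Case 1: $\mu(1)\le1/2$.} This means that $(1-p')(1-m)\ge1/2$. By Cauchy--Schwarz, $\sqrt{p'm}+\sqrt{(1-p')(1-m)}\le1$, so $p'm\le s^2$. By (\ref{eq:lbrob}), $g\le pm\le s^2+1/n$.

\medskip\noindent\textbf{Case 2: $\mu(v)>1/2$.} On $\mathcal C(v)$ we have $W(u)-W(v)=2p'r$ and $W(u)+W(v)=2r$. So (\ref{eq:lbcons}) and (\ref{eq:lbrob}) give $\omega\ge p'\ge2g-1/n$.

\medskip\noindent\textbf{Case 3: $\mu(v)\le1/2<\mu(1)$.} Choose $\xi\in[v,1)$ with $\mu(\xi)=1/2$. Inequality (\ref{eq:lbcons}) holds on $\mathcal C(\xi)$ by continuity from the right. On this profile $W(v)\le\OPT=W(0)=1/2$. Taking $y=0$ and using (\ref{eq:lbrob}),
\begin{align*}
\omega\ge W(0)-W(v)&=p'v+(1-p')u=u+2p'r\\
&\ge u+2g(1-u)-1/n\ge2g-1/n .
\end{align*}

In Cases 2 and 3 we get $g\le\omega/2+1/(2n)$, which completes the proof. \qed

\section{Proofs of Theorems~\ref{thm:stagger} and~\ref{thm:circle}}\label{sec:more}

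\noindent\textbf{Strategyproofness:} By Lemma~\ref{lem:gsp}, a truthful report maximizes all the numbers $|x_j-z_j|$ at once. So it maximizes the Euclidean distance to the output. It also maximizes the distance on the circle, because the arc distance from a boundary point $x$ of the square to a corner $z$ is $|x_1-z_1|+|x_2-z_2|$.

\medskip
Say that an agent \emph{wins coordinate $j$} if it weakly prefers $z_j$ to the other candidate in that coordinate. The fraction of winners is at least $q_j$ if $z_j=P_j$, and at least $1-q_j\ge q_j$ otherwise.

\subsection{Hypercubes}

Use the cube $[-1,1]^k$ and divide distances by $\sqrt k$. Represent each agent by an interval of measure $1/n$, so that every set of agents has subsets of every smaller measure. For each $j$ we will choose a set $S_j$ of winners of coordinate $j$, of a prescribed measure $p_j$.

Let $J$ be a nonempty set of coordinates, $\theta=|J|/k$, and $p_J$ the average of $p_j$ over $J$. For a member of the population, let $w$ be the fraction of indices $j\in J$ for which it belongs to $S_j$. Thus $\E[w]=p_J$. If $y$ is a point of the cube that agrees with $z$ outside $J$, then
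\[
d(x,z)^2\ge\theta w,\qquad d(x,y)^2\le d(x,z)^2+4\theta(1-w).
\]
It follows that
\[
d(x,y)-d(x,z)\le\sqrt\theta\,\big(\sqrt{4-3w}-\sqrt w\big)=\frac{4\sqrt\theta\,(1-w)}{\sqrt{4-3w}+\sqrt w}.
\]
The denominator is concave in $w$ and equals $2$ at $w=0$ and $w=1$. Therefore
\begin{equation}\label{eq:gap}
W(y)-W(z)\le2\sqrt\theta\,(1-p_J).
\end{equation}

Suppose that $J$ contains all coordinates and $|p_1-p_2|=2\eta$. Then $w\notin\{0,1\}$ on the symmetric difference of $S_1$ and $S_2$, which has measure at least $2\eta$. Hence
\begin{equation}\label{eq:gain}
W(z)\ge\E[\sqrt w]\ge p_J+\zeta,\qquad \zeta:=2\eta\min_{0<i<k}\Big(\sqrt{i/k}-i/k\Big)>0,
\end{equation}
where the minimum is over integers $i$.

\medskip\noindent\textbf{Robustness:} Take $p_j=q_j$ and let $J$ contain all coordinates, so that $p_J=q$. By (\ref{eq:gap}) and (\ref{eq:gain}), the ratio is at most $1+2(1-q)/(q+\zeta)<\gamma(\lambda)$.

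\medskip\noindent\textbf{Consistency:} Let $y=P$ and $J=\{j:z_j\ne P_j\}$, which we may assume is nonempty. Take $p_j=1-q_j$ for $j\in J$, and $p_j=q_j$ otherwise. If $\theta=1$, then (\ref{eq:gap}) and (\ref{eq:gain}) bound the ratio by $1+2q/(1-q+\zeta)<\beta(\lambda)$.

If $\theta<1$, define $w'$ like $w$, but for the complement of $J$. Then
\[
d(x,z)\ge\sqrt{\theta w+(1-\theta)w'}\ge\sqrt\theta\,w+(1-\sqrt\theta)\,w'.
\]
The second inequality holds for $w,w'\in\{0,1\}$, and hence on all of $[0,1]^2$ by concavity. Let $q_J$ be the average of $q_j$ over $J$. Since $\E[w']\ge q-\eta$, (\ref{eq:gap}) yields
\[
\frac{W(P)}{W(z)}\le1+\frac{2q_J}{1-q_J+(\theta^{-1/2}-1)(q-\eta)} .
\]
The right-hand side is less than $\beta(\lambda)=1+2q/(1-q)$ exactly when
\[
q_J-q<q(q-\eta)(\theta^{-1/2}-1).
\]
This inequality holds. Indeed, $q_J-q\le\eta/|J|$. By (\ref{eq:chord}), $\theta^{-1/2}-1\ge\sqrt{1+1/|J|}-1\ge\kappa/|J|$. Finally, $\eta\le q^2/4\le q/8$ gives $\kappa q(q-\eta)\ge\frac78\kappa q^2>\eta$.

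There are finitely many sets $J$, and we let $\beta'$ be the largest of the resulting bounds. \qed

\subsection{Circles}

Parametrize the circle by arc length modulo $4$, with the output $z$ at $0$. The winners of the two coordinates are the agents in the arcs $I_+=[\frac12,\frac52]$ and $I_-=[-\frac52,-\frac12]$. An agent in one of the arcs has $d(x,z)\ge\frac12$, and an agent in both has $d(x,z)\ge\frac32$.

\medskip\noindent\textbf{Robustness:} Each arc contains at least $qn$ agents, so $W(z)\ge q$. By symmetry it suffices to bound $W(y)$ for $y\in[0,2]$. Let $Y=\max\{y,\frac32\}$ and $e(x)=d(x,y)-3d(x,z)$. By the triangle inequality,
\[
e(x)\le\begin{cases}
y\le Y,&x\notin I_+\cup I_-,\\
d(\frac12,y)-\frac32\le Y-2,&x\in I_+\setminus I_-,\\
d(-\frac12,y)-\frac32\le2-Y,&x\in I_-\setminus I_+,\\
2-\frac92\le-Y,&x\in I_+\cap I_-.
\end{cases}
\]
In other words, $e\le Y-2\cdot\mathbf 1_{I_+}-(2Y-2)\cdot\mathbf 1_{I_-}$. Averaging gives
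\[
W(y)-3W(z)\le Y(1-2q)\le2-4q\le(2/q-4)W(z),
\]
so $W(y)\le\gamma(\lambda)W(z)$.

\medskip\noindent\textbf{Consistency:} Let $P$ be correct and let $Q$ be its antipode. Since $W(P)+W(Q)=2$, we have $W(P)\ge1$.

If $z$ differs from $P$ in one coordinate, then (\ref{eq:loss}), applied in that coordinate, gives $W(P)-W(z)\le q\le qW(P)$. The ratio is at most $1/(1-q)=2/(1+\lambda)$.

If $z=Q$, then each arc contains at least $(1-q)n$ agents. Since $d(x,z)\ge\mathbf 1_{I_+}(x)+\mathbf 1_{I_-}(x)-\frac12$, we get $W(Q)\ge\frac32-2q$. The ratio is at most $(1+4q)/(3-4q)=(3-2\lambda)/(1+2\lambda)$. \qed

\section{Related Work}\label{sec:related}

The closest work is that of Istrate and Bonchi\c{s} \cite{ib}. The model and the curve (\ref{eq:old}) are theirs, as are Algorithm~\ref{alg:cube} for $k=1$ and $\lambda<1$, Algorithm~\ref{alg:coord} with equal quotas on hypercubes, and the biased vote between the ends of a diameter that forms one branch of Algorithm~\ref{alg:tree}. Biasing a vote towards the prediction appears earlier, for a desirable facility, in Agrawal et al.\ \cite{agrawal}. Later work on desirable facilities with predictions includes \cite{bgs,cgi,barak}.

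Without predictions, majority voting between two fixed locations was analyzed by Cheng, Yu and Zhang \cite{cyz}, who obtained ratio $3$ on paths, circles and trees. Chan, Lin and Wang \cite{clw} extend the analysis on a segment to $L_p$ objectives. Our lower bound rests on the characterizations in \cite{in,hd,fs}, which already allow interior candidates, and its first profile is of the kind used to prove the lower bound of $3$.

Voting issue by issue, with a separate rule for each issue, is the voting by committees of Barber\`a, Sonnenschein and Zhou \cite{bsz}. \"Ozt\"urk, Peters and Storcken \cite{ops} showed that rectangles are among the few polygons that admit nondictatorial, Pareto optimal, strategyproof rules for locating a public bad.

\section{Conclusions and Open Problems}\label{sec:concl}

On hypercubes and trees, perfect consistency is compatible with constant robustness and with group strategyproofness. On a segment, the best deterministic tradeoff is exactly $\Gamma$. We leave the following questions open.
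\begin{enumerate}
\item What is the exact tradeoff in a fixed dimension $k\ge2$? We have shown that it lies strictly below $\Gamma$ on $[1,3)$, but we have optimized neither the constant $10.6$ nor the quotas of Theorem~\ref{thm:stagger}.
\item Can the gains of Theorems~\ref{thm:stagger} and~\ref{thm:circle} be matched, for all $\lambda$, by group strategyproof mechanisms?
\item Does a $1$-consistent deterministic strategyproof mechanism with bounded robustness exist on a circle?
\item How far below $5+4\sqrt2$ can the robustness of a $1$-consistent \emph{randomized} mechanism on a segment be?
\end{enumerate}

\end{document}
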